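# Jumps of the Bilateral Minimal Time Function of a Linear Control System

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a linear control system in $\mathbb{R}^n$, $n\ge2$, which has a compact convex control set and is small-time locally controllable at some point. We prove that, off the diagonal, $\mathcal H^{2n-1}$-almost every non-Lipschitz point of the bilateral minimal time function is a jump, and that the remaining ones are limits of jumps. We also obtain SBV regularity for the truncations of this function, and we determine the systems having no jumps in their region of mutual reachability.

*Keywords:* Bilateral and unilateral minimal time function, linear control system, jump set, SBV functions, semiconvexity, Funk metric

## 1. Introduction

Let $n\ge2$, let $A$ be an $n\times n$ matrix, and let $U\subset\mathbb{R}^n$ be nonempty, compact and convex. We study the differential inclusion

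$$\dot x(t)\in F(x(t)):=Ax(t)+U\quad\text{a.e.}\tag{1}$$

Its *bilateral minimal time function* assigns to $z=(\alpha,\beta)$ the least time $T(z)\in[0,+\infty]$ in which a trajectory of (1) joins $\alpha$ to $\beta$. We write $\mathcal R:=\{T<+\infty\}$ and $\mathcal R^*:=\mathcal R\setminus\Delta$, where $\Delta$ is the diagonal. Recall that $F$ is *small-time locally controllable* (STLC) at $x$ if $\{\alpha:T(\alpha,x)<t\}$ is a neighborhood of $x$ for each $t>0$.

The function $T$ goes back to Clarke and Nour [8]. Extending a unilateral result of Cannarsa and Sinestrari [5], Nour [15] showed that $T$ is semiconvex near $(\alpha,\beta)\in\mathcal R^*$ when $-A\alpha$ or $-A\beta$ is interior to $U$. He then obtained the following counterpart of a theorem of Colombo, Marigonda and Wolenski [9]. For nonlinear systems, see Chamoun and Nour [6] and L. V. Nguyen [14].

**Theorem 1.1 ([16, Theorem 1.2]).** *Let $(\alpha,\beta)\in\mathcal R^*$. If $F$ and $-F$ are STLC throughout a neighborhood of one of the points $\alpha,\beta$, then $T$ has a $\varphi_0$-convex epigraph near $(\alpha,\beta)$.*

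A $\varphi_0$-convex epigraph, that is, one of positive reach, allows a function to be continuous with infinite slope. This is how the unilateral function $T(\cdot,0)$ of the double integrator behaves along its switching curve. However, the hypothesis of Theorem 1.1 turns out to make $T$ Lipschitz near $(\alpha,\beta)$, see Remark 2.2. It is therefore natural to ask how $T$ actually behaves on the set

$$\mathcal S:=\{z\in\mathcal R^*:\ \text{there is no neighborhood of $z$ on which $T$ is finite and Lipschitz}\}.$$

In particular, can $T$ be continuous with infinite slope along a hypersurface, as $T(\cdot,0)$ can?

A second kind of singularity is known from examples. For the double integrator $\dot x_1=x_2$, $|\dot x_2|\le1$, the point $(3/2,2)$ is reached from $(0,1)$ in time $1$, whereas $(3/2-\varepsilon,2)$ requires a time greater than $5$ for every $\varepsilon>0$. Such effects are familiar in trajectory generation [13] and in planar Zermelo navigation [2]. We say that $T$ *jumps at* $z\in\mathcal R^*$ if, for some $\varepsilon>0$, we have $T>T(z)+\varepsilon$ on an open ball having $z$ on its boundary. The value $+\infty$ is allowed on this ball.

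Our main result answers the question in the negative: jumps account for almost all of $\mathcal S$. Its only hypothesis, which is unrelated to the position of $\alpha$ and $\beta$, is

**(H)** *$F$ is STLC at some point of $\mathbb{R}^n$.*

This covers every system $\dot x=Ax+Bu$ satisfying the Kalman rank condition, with $u$ in a compact convex neighborhood of the origin.

**Theorem 1.2.** *Assume* (H).

(a) *$T$ jumps at $\mathcal H^{2n-1}$-almost every point of $\mathcal S$. Moreover, in each neighborhood of each point of $\mathcal S$, it jumps on a set of positive $\mathcal H^{2n-1}$-measure.*

(b) *Every bounded subset of $\mathcal S$ on which $T$ is bounded is covered by finitely many Lipschitz images of $[0,1]^{2n-1}$. Near each point of $\mathcal R^*\setminus\mathcal S$, the function $T$ is semiconvex.*

(c) *For each $r>0$, the function $T_r:=\min\{T,r\}$ belongs to $SBV_{loc}(\mathbb{R}^{2n})$. Its approximate jump set equals $\mathcal S\cap\{T<r\}$ up to an $\mathcal H^{2n-1}$-null set, and its approximate gradient is locally in weak $L^2$.*

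Next we determine when jumps are absent. Under (H), a translation of the state places $0$ in the relative interior $\operatorname{ri}U$ of $U$ (Lemma 2.1). The *region of mutual reachability* is then the open convex set
$$D:=\{x:\ T(0,x)+T(x,0)<+\infty\}.$$

**Theorem 1.3.** *Assume* (H) *and $0\in\operatorname{ri}U$. The following are equivalent:*

(i) *$T$ is continuous on $(D\times D)\setminus\Delta$.*

(ii) *$T$ is locally semiconvex on $(D\times D)\setminus\Delta$.*

(iii) *$A$ is diagonalizable over $\mathbb{R}$, and its spectral projections $P_\lambda$ satisfy $\sum_{\lambda\ne0}P_\lambda U\subset U$.*

*If $A$ is invertible, they are also equivalent to:*

(iv) *$T$ is continuous on $\operatorname{int}\mathcal R$.*

For invertible $A$, condition (iii) says that $U$ is a product over the eigenspaces. On $D\times D$, the function $T$ is then a maximum of rescaled Funk or reverse Funk metrics. Whenever (iii) fails, in particular whenever $U$ has empty interior, $T$ jumps on a subset of $D\times D$ of positive $\mathcal H^{2n-1}$-measure.

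The closest earlier work is that of Colombo, K. T. Nguyen and L. V. Nguyen [10]. For normal linear systems with $U=B[-1,1]^m$, they characterized the non-Lipschitz points of the continuous function $T(\cdot,0)$ by the vanishing of the Hamiltonian, proved that these points form a rectifiable set, and deduced that $T(\cdot,0)$ is locally SBV. Related results for nonlinear systems, with continuous value functions and regular targets, are in [3, 4]. Our method extends the linear SBV theorem of [10] to arbitrary compact convex control sets, without normality. It also shows that Theorem 1.2 depends on both endpoints being free.

**Theorem 1.4.**

(a) *Under* (H), *for almost every $\beta$ we have $T_r(\cdot,\beta)\in SBV_{loc}(\mathbb{R}^n)$ for all $r>0$.*

(b) *If $F$ is STLC at $\beta$, then $T(\cdot,\beta)$ is of class $W^{1,1}_{loc}$ on its domain.*

(c) *There are a system* (1) *in $\mathbb{R}^3$ satisfying* (H), *a point $\beta$ with $0\in F(\beta)$, and an open set on which $T(\cdot,\beta)$ is bounded and continuous but not locally SBV.*

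The proof of Theorem 1.2 starts from the relation $\zeta=-e^{A^Tr}\theta$ between the two components of a subgradient of $T$, found in [16]. This relation reflects the freedom to move $(\alpha,\beta)$ in the directions $(v,e^{Ar}v)$. Such a move preserves the normal vectors but changes the Hamiltonian, so the zero set of the Hamiltonian is cut out transversally. We parametrize normals by a parallel hypersurface, following Federer [11], and use a Sard argument in the spirit of Fu's Morse theory for sets of positive reach [12]. This attaches a nondegenerate quadratic form to almost every point of $\mathcal S$. Minimality of the time excludes one signature, and all the others produce a jump.

Section 2 contains preliminaries, and Section 3 describes $\mathcal S$ through the Hamiltonian. Theorems 1.2, 1.3 and 1.4 are proved in Sections 4, 5 and 6.

## 2. Preliminaries

### 2.1. General notations

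The Euclidean norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. We write $\operatorname{int}$, $\operatorname{cl}$ and $\operatorname{bdry}$ for interior, closure and boundary, and $\operatorname{proj}_K$ for the projection onto a closed convex set $K$. The $k$-dimensional Hausdorff measure is $\mathcal H^k$. Pairs are written $z=(\alpha,\beta)$, $z'=(\alpha',\beta')$, and so on.

### 2.2. Nonsmooth analysis and measure theory

A function $f$ is *semiconvex* near a point if $f+C\|\cdot\|^2$ is finite and convex near that point for some $C$. A vector $\eta\neq0$ is a *proximal normal* to a closed set $S$ at $z$ if $\langle\eta,z'-z\rangle\le C\|z'-z\|^2$ for some $C$ and all $z'\in S$ near $z$. In that case an open ball with $z$ on its boundary misses $S$; see [7, Chapter 1].

A BV function is *SBV* if its derivative has no Cantor part. A function $f$ is in *weak $L^2$* if $\{|f|>\lambda\}$ has measure $O(\lambda^{-2})$; on a bounded set this implies integrability. From [1] we use Rademacher's theorem, the area and coarea formulas, and the following facts.

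- [1, Proposition 4.4]. Let $\Omega\subset\mathbb{R}^N$ be open and bounded, and let $\Sigma$ be closed with $\mathcal H^{N-1}(\Sigma\cap\Omega)<\infty$. Every bounded function in $W^{1,1}(\Omega\setminus\Sigma)$ belongs to $SBV(\Omega)$.
- [1, Theorem 3.78]. For a BV function, $\mathcal H^{N-1}$-almost every point without an approximate limit is an approximate jump point.
- [1, Theorem 3.40]. The total variation $|Df|$ is the integral in $t$ of the perimeter measures of the sets $\{f>t\}$.

### 2.3. Control theory

Put
$$\sigma(p):=\max_{u\in U}\langle p,u\rangle,\qquad H(x,p):=\langle Ax,p\rangle+\sigma(p).$$
The set attainable from $\alpha$ at time exactly $t$ is $\mathcal A^\alpha(t)=e^{At}\alpha+K_t$, where $K_t:=\int_0^te^{As}U\,ds$. The set $K_t$ is compact and convex, its support function is $\theta\mapsto\int_0^t\sigma(e^{A^Ts}\theta)\,ds$, and

$$K_{t+h}=K_t+e^{At}K_h.\tag{2}$$

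For $t\ge0$ define
$$\phi(z,\theta,t):=\langle\theta,\beta-e^{At}\alpha\rangle-\int_0^t\sigma(e^{A^Ts}\theta)\,ds,\qquad g(z,t):=\max_{\|\theta\|=1}\phi(z,\theta,t).$$
Then

$$\nabla_z\phi=(-e^{A^Tt}\theta,\theta),\qquad\partial_t\phi=-H(\alpha,e^{A^Tt}\theta).\tag{3}$$

The following facts are elementary.

- The function $g$ is locally Lipschitz and depends only on $(\beta-e^{At}\alpha,t)$. The set of maximizers $\theta$ is upper semicontinuous in $(z,t)$.
- We have $g\le0$ if and only if $\beta\in\mathcal A^\alpha(t)$, and $g<0$ if and only if $\beta\in\operatorname{int}\mathcal A^\alpha(t)$.
- If $g>0$, then $g$ is the distance from $\beta$ to $\mathcal A^\alpha(t)$ and the maximizer is unique.
- $T(z)$ is the first zero of $g(z,\cdot)$, and $T$ is lower semicontinuous.

**Lemma 2.1.** *Assume* (H).

(a) *$K_t$ has nonempty interior for every $t>0$.*

(b) *If $p\ne0$ and $A^Tp=0$, then $\sigma(p)>0$. Hence $p\ne0$ and $H(x,p)=0$ imply $A^Tp\ne0$.*

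(c) *There is $x_0$ with $-Ax_0\in\operatorname{ri}U$, and both $F$ and $-F$ are STLC at $x_0$.*

**Proof.** If $F$ is STLC at $x_1$, then $0\in F(x_1)$ [16, Remark 2.4]. Moving the origin to $x_1$ replaces $U$ by $U+Ax_1$ and does not affect the assertions. So we assume that $x_1=0\in U$, and hence $\sigma\ge0$.

If $K_t$ has empty interior, it lies in $q^\perp$ for some $q\neq0$. Then $\langle q,e^{As}u\rangle=0$ for $u\in U$ and $s\in[0,t]$, and by analyticity for all real $s$. Only points of $q^\perp$ can then be steered to $0$, which is impossible. This proves (a).

If $p\neq0$, $A^Tp=0$ and $\sigma(p)\le0$, then $\langle p,x\rangle$ is nonincreasing along trajectories. No point with $\langle p,x\rangle<0$ can then be steered to $0$. This proves (b).

By (b) and separation, $0\in\operatorname{int}(U+A\mathbb{R}^n)=\operatorname{ri}U+A\mathbb{R}^n$, which gives $x_0$. Move the origin to $x_0$. Then $\sigma\ge0$ vanishes only on $U^\perp$, so (a) yields $0\in\operatorname{int}K_t$ for all $t>0$. The same holds for $-e^{-At}K_t$, the set steered to $0$ at time $t$. This proves (c). $\square$

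**Remark 2.2.** Suppose that (H) holds and $0\in F(x)$ for all $x$ near $\alpha$. For $p\ne0$, the affine function $H(\cdot,p)$ is nonnegative near $\alpha$, so by Lemma 2.1(b) it cannot vanish at $\alpha$. Thus $H(\alpha,p)>0$ for all $p\ne0$, that is, $-A\alpha\in\operatorname{int}U$. This applies in particular when $F$ is STLC near $\alpha$, and similarly near $\beta$. By [15], $T$ is therefore semiconvex in the situation of Theorem 1.1.

**Lemma 2.3.** *On $\{g>0\}$, the function $g$ is $C^1$ with locally Lipschitz gradient. Its derivatives are given by* (3), *where $\theta$ is the maximizer.*

**Proof.** The derivatives are given by Danskin's theorem, so it suffices to show that the maximizer is locally Lipschitz. It equals $\nu/\|\nu\|$, where $\nu(w,t):=w-\operatorname{proj}_{K_t}(w)$ and $w=\beta-e^{At}\alpha$. The map $\nu(\cdot,t)$ is $1$-Lipschitz.

Using (2), write $\operatorname{proj}_{K_{t+h}}(w)=k+l$ with $k\in K_t$ and $l\in e^{At}K_h$. Then $k=\operatorname{proj}_{K_t}(w-l)$, so $\nu(w,t+h)=\nu(w-l,t)$. Hence $\|\nu(w,t+h)-\nu(w,t)\|\le\|l\|\le Ch$ on bounded time intervals. $\square$

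## 3. Abnormal pairs

In this section and the next we assume (H). For $z\in\mathcal R^*$ and $r=T(z)$, let $\Theta(z)$ be the set of unit maximizers of $\phi(z,\cdot,r)$. These are the unit outer normals to $\mathcal A^\alpha(r)$ at $\beta$. By Lemma 2.1(a) the normal cone contains no line, so the compact set $\Theta(z)$ is connected.

We call $z$ *abnormal* if $H(\alpha,e^{A^Tr}\theta)=0$ for some $\theta\in\Theta(z)$. This condition also appears in [10, Theorem 4.4] and [14, Theorem 3.5].

**Proposition 3.1.** *The set $\mathcal S$ is the set of abnormal pairs, and $T$ is semiconvex near every point of $\mathcal R^*\setminus\mathcal S$. Moreover, $\mathcal H^{2n-1}(\mathcal S\cap O)>0$ for every open set $O$ meeting $\mathcal S$.*

The proof rests on two lemmas. The gradient formula in the first is that of [16, Theorem 3.1].

**Lemma 3.2.** *If $z\in\mathcal R^*$ is not abnormal, then $T$ is Lipschitz and semiconvex near $z$. If in addition $T$ is differentiable at $z$, then, with $r=T(z)$,*

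$$H(\alpha,e^{A^Tr}\theta)\,\nabla T(z)=(-e^{A^Tr}\theta,\theta)\quad\text{for all }\theta\in\Theta(z).\tag{4}$$

**Proof.** For $t<r$ let $\theta_t$ be a maximizer at $(z,t)$. Since $\phi(z,\theta_t,t)>0\ge\phi(z,\theta_t,r)$, formula (3) gives $H(\alpha,e^{A^Ts}\theta_t)>0$ for some $s\in(t,r)$. Letting $t\uparrow r$, we find $\theta\in\Theta(z)$ with $H(\alpha,e^{A^Tr}\theta)\ge0$. This quantity never vanishes on the connected set $\Theta(z)$, so it is positive there.

By upper semicontinuity there are $c>0$, a ball $O$ around $z$ and an interval $I=[r-\varepsilon,r+\varepsilon]\subset(0,\infty)$ with the following property: every maximizer $\theta$ at a point $(z',t')\in O\times I$ satisfies $H(\alpha',e^{A^Ts}\theta)\ge c$ for all $s\in I$. Consequently
$$g(z',t')\le g(z',t)-c(t'-t)\quad\text{for }t\le t'\text{ in }I.$$
Shrink $O$ so that $T>r-\varepsilon$ and $g(\cdot,r+\varepsilon)<0$ on $O$. Then $T(z')$ is the only zero of $g(z',\cdot)$ in $I$, and

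$$T(z')\le t+c^{-1}\max\{g(z',t),0\}\quad\text{for }(z',t)\in O\times I.\tag{5}$$

Taking $t=T(z'')$ with $z''\in O$ shows that $T$ is Lipschitz on $O$.

By (3), the functions $\phi(\cdot,\theta,\cdot)$ have uniformly Lipschitz gradients on $O\times I$, so $g$ is semiconvex there. Let $z_0,z_1\in O$ and $\lambda\in[0,1]$, and put $z_\lambda=(1-\lambda)z_0+\lambda z_1$ and $t_\lambda=(1-\lambda)T(z_0)+\lambda T(z_1)$. Since $g(z_i,T(z_i))=0$ and $T$ is Lipschitz,
$$g(z_\lambda,t_\lambda)\le C\lambda(1-\lambda)\|z_1-z_0\|^2.$$
By (5), $T$ is semiconvex on $O$.

Finally, for $\theta\in\Theta(z)$ the function $z'\mapsto\phi(z',\theta,T(z'))$ attains its maximum $0$ at $z$. Differentiating gives (4). $\square$

**Lemma 3.3.** *Let $z$ be abnormal and let $O$ be an open neighborhood of $z$. The points of $O\cap\mathcal R^*$ at which $T$ is discontinuous form a set of positive $\mathcal H^{2n-1}$-measure.*

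**Proof.** Let $r=T(z)$, and take $\theta\in\Theta(z)$ such that $p=e^{A^Tr}\theta$ satisfies $H(\alpha,p)=0$. By Lemma 2.1(a) there is $\omega\in\{0\}\times\mathbb{R}^n$ with $g(z-\omega,r)<0$.

For $z'$ near $z$ and $t$ in some interval $[r-\varepsilon,r+\varepsilon]\subset(0,\infty)$, the convex coercive function $s\mapsto g(z'+s\omega,t)$ is negative at $s=-1$. It therefore has exactly one zero $f(z',t)$ in $(-1,\infty)$, where it changes sign, and $f$ is continuous. We have $f(z,r)=0$, and $f(z,t)<0$ for $t<r$.

We may assume that $T>r-\varepsilon$ on $O$. The function
$$s(z',t'):=\max\{f(z',t):r-\varepsilon\le t\le t'\}$$
is continuous and vanishes at $(z,r)$. Hence $z'+s(z',t')\omega\in O$ for all $(z',t')$ in an open neighborhood $W$ of $(z,r)$.

Put $v=-\delta A^Tp$ and $z_1=z+(v,e^{Ar}v)$, where $\delta>0$ is small. Then $f(z_1,r)=0$ and $\phi(z_1,\theta,r)=0$. By Lemma 2.1(b),
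$$\partial_t\phi(z_1,\theta,r)=\delta\|A^Tp\|^2>0.$$
We can thus fix $t_1>r$ with $(z_1,t_1)\in W$ and $g(z_1,t_1)>0$, that is, $f(z_1,t_1)<0$. For all $z'$ in an open neighborhood $V$ of $z_1$, we have $(z',t_1)\in W$ and $f(z',t_1)<f(z',r)$.

For $z'\in V$ let $\hat z=z'+s(z',t_1)\omega\in O$. The maximum defining $s(z',t_1)$ is attained before $t_1$, so $T(\hat z)<t_1$. For small $\lambda>0$, on the other hand, $\hat z+\lambda\omega$ lies in $O$ and $g(\hat z+\lambda\omega,\cdot)>0$ on $[r-\varepsilon,t_1]$. Hence $T(\hat z+\lambda\omega)>t_1$, and $T$ is discontinuous at $\hat z$.

The orthogonal projection of these points $\hat z$ onto $\omega^\perp$ coincides with that of $V$, and so has positive $\mathcal H^{2n-1}$-measure. $\square$

**Proof of Proposition 3.1.** By Lemma 3.2, every point of $\mathcal S$ is abnormal. By Lemma 3.3, every abnormal pair belongs to $\mathcal S$. The other assertions now follow from the same lemmas. $\square$

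## 4. Proof of the main result

By Lemma 2.3, Rademacher's theorem and the coarea formula, there is $\delta>0$ such that the gradient of $(w,t)\mapsto g((0,w),t)$ is differentiable at $\mathcal H^n$-almost every point of the level set of height $\delta$. Theorem 1.2 is unaffected by a simultaneous dilation of the state and of $U$, so we take $\delta=1$. Set
$$M:=\{(w,t):g((0,w),t)=1\},\qquad X:=\{(z,t):g(z,t)=1\}.$$
These are $C^1$ hypersurfaces of dimensions $n$ and $2n$, with boundary in $\{t=0\}$. We identify $X$ with $\mathbb{R}^n\times M$ through the coordinates $\alpha$ and $m=(\beta-e^{At}\alpha,t)$. The sets $X_{r,R}:=X\cap\{t\le r,\ \|\alpha\|\le R\}$ are compact.

On $X$, the vectors $\theta=\nabla_\beta g$ and $p=e^{A^Tt}\theta$ are locally Lipschitz functions of $m$ alone, and

$$-\partial_tg=H(\alpha,p)=\langle\alpha,A^Tp(m)\rangle+\sigma(p(m)).\tag{6}$$

Here and below, $\partial_tg$ is taken with $z$ fixed. Define
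$$N:=X\cap\{\partial_tg=0\},\qquad\Phi(z,t):=z-(0,\nabla_\beta g(z,t)).$$
The map $\Phi$ is locally Lipschitz on $\{g>0\}$.

If $z\in\mathcal R^*$ and $\theta\in\Theta(z)$, we call $(z+(0,\theta),T(z))$ a *lift* of $z$. A lift belongs to $X$, has maximizer $\theta$, and is mapped to $z$ by $\Phi$. By Proposition 3.1, $z\in\mathcal S$ if and only if $z$ has a lift in $N$.

**Proof of Theorem 1.2(b).** By Lemma 2.1(b), $A^Tp\ne0$ on $N$. Near any point of $N$ we can therefore use (6) to solve $\partial_tg=0$ for one coordinate of $\alpha$, as a Lipschitz function of $m$ and of the other $n-1$ coordinates. Combining this with a $C^1$ chart of $M$, we obtain a Lipschitz chart $\psi:[0,1]^{2n-1}\to N$. Finitely many such charts cover $N\cap X_{r,R}$, and the images of the maps $\Phi\circ\psi$ cover $\mathcal S\cap\{T\le r,\ \|\alpha\|\le R\}$. Semiconvexity was proved in Proposition 3.1. $\square$

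Call a point of $N$ *regular* if $t>0$, the map $\nabla g$ is differentiable there, and $D\Phi$ is injective on
$$L:=\ker Dg\cap\ker D(\partial_tg).$$

**Lemma 4.1.** *The image under $\Phi$ of the nonregular points of $N$ is $\mathcal H^{2n-1}$-null.*

**Proof.** We work in one chart $\psi$. Whether $t=0$, and whether $\nabla g$ is differentiable, depends only on $m$. By the choice of the level set, the parameters at which $t=0$ or $\nabla g$ is not differentiable form a Lebesgue null set. Its image under $\Phi\circ\psi$ is null.

At any other parameter, both $p$ and $\sigma(p)$ are differentiable in $m$. For $\sigma(p)$ this holds because it equals $-\partial_tg((0,w),t)$. Hence $\psi$ is differentiable there. As $\psi$ parametrizes a graph, $D\psi$ is injective, and its range lies in $L$.

Varying $\alpha$ with $m$ fixed leaves $g$ constant and changes (6) with gradient $A^Tp\ne0$. Since also $Dg\neq0$, we get $\dim L=2n-1$, so the range of $D\psi$ is $L$. At a nonregular point the Jacobian of $\Phi\circ\psi$ therefore vanishes, and the area formula applies. $\square$

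The next lemma is the central step.

**Lemma 4.2.** *If $z\in\mathcal S$ has a lift which is a regular point of $N$, then $T$ jumps at $z$.*

**Proof.** Let the lift be $(z+(0,\theta),r)$ and put $\eta=(-e^{A^Tr}\theta,\theta)$. Since $\nabla g$ is differentiable at the lift, $g$ has a symmetric Hessian and a second order Taylor expansion there. Write
$$S=\nabla^2_{\beta\beta}g,\qquad\ell=\partial_t\nabla_\beta g,\qquad\gamma=\partial_t^2g.$$
Differentiating $\|\nabla_\beta g\|^2=1$ gives $S\theta=0$ and $\ell\perp\theta$. On $\theta^\perp\times\mathbb{R}$ consider the quadratic form
$$Q(v,h):=\langle Sv,v\rangle-\|v\|^2+2h\langle\ell,v\rangle+\gamma h^2.$$

We claim that $Q$ is nondegenerate. If $(v,h)$ is in its kernel, then $Sv-v+h\ell=0$ and $\langle\ell,v\rangle+\gamma h=0$. The vector $\xi=((0,v),h)$ then satisfies
$$Dg\,\xi=\langle\theta,v\rangle=0,\qquad D(\partial_tg)\,\xi=0,\qquad D\Phi\,\xi=(0,v-Sv-h\ell)=0.$$
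By regularity, $\xi=0$, which proves the claim.

For small $v\in\theta^\perp$ let $\theta_v:=v+\sqrt{1-\|v\|^2}\,\theta$, a unit vector. At the lift we have $\nabla_zg=\eta$ and $\partial_tg=0$, so Taylor's formula gives

$$\begin{aligned}g(z'+(0,\theta_v),r+h)={}&1+\langle\eta,z'-z\rangle+\tfrac12Q(v,h)+o(\|v\|^2+h^2)\\&+O\big(\|z'-z\|\,(\|z'-z\|+\|v\|+|h|)\big).\end{aligned}\tag{7}$$

Since $Q$ is nondegenerate, there are two cases.

*Case 1: $Q$ is negative definite.* By (7),

$$g(z+(0,\theta'),t)<1\quad\text{for all }(\theta',t)\ne(\theta,r)\text{ near }(\theta,r)\text{ with }\|\theta'\|=1.\tag{8}$$

Every $\theta'\in\Theta(z)$ satisfies $g(z+(0,\theta'),r)=1$. Hence $\theta$ is isolated in the connected set $\Theta(z)$, and $\Theta(z)=\{\theta\}$.

For $t<r$, let $\theta'$ be a maximizer at $(z,t)$. By upper semicontinuity, $\theta'\to\theta$ as $t\uparrow r$. As $r$ is the first zero of $g(z,\cdot)$,
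$$g(z+(0,\theta'),t)\ge\phi(z+(0,\theta'),\theta',t)=g(z,t)+1>1.$$
This contradicts (8), so Case 1 does not occur.

*Case 2: $Q$ takes a positive value.* By continuity and homogeneity, $Q(v_0,1)>0$ for some $v_0\in\theta^\perp$. Fix a small $\varepsilon>0$, and let $z'$ be close to $z$ with $T(z')\le r+\varepsilon$. Write $T(z')=r+h$. By lower semicontinuity, $|h|\le\varepsilon$.

Since $\beta'\in\mathcal A^{\alpha'}(r+h)$, the left side of (7) is at most $1$ for every $v$. Choosing $v=hv_0$ and then using Young's inequality, we obtain
$$\langle\eta,z'-z\rangle\le-\tfrac14Q(v_0,1)h^2+C\|z'-z\|\,(\|z'-z\|+|h|)\le C'\|z'-z\|^2.$$
Thus $\eta$ is a proximal normal at $z$ to the closed set $\{T\le r+\varepsilon\}$. Hence $T>r+\varepsilon$ on an open ball with $z$ on its boundary. $\square$

**Proof of Theorem 1.2(a).** Every point of $\mathcal S$ has a lift in $N$. By Lemma 4.1 this lift is regular for $\mathcal H^{2n-1}$-almost every point, and Lemma 4.2 applies. The second assertion follows from the first and Proposition 3.1. $\square$

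**Lemma 4.3.** *For $r,R>0$ there is $C$ such that, for all large $\lambda$, the set*
$$E_\lambda:=\{z\in\mathcal R^*\setminus\mathcal S:\ T(z)\le r,\ \|\alpha\|\le R,\ \nabla T(z)\text{ exists},\ \|\nabla T(z)\|>\lambda\}$$
*has Lebesgue measure at most $C\lambda^{-2}$.*

**Proof.** Let $Y_\varepsilon:=X_{r,R}\cap\{|\partial_tg|\le\varepsilon\}$. By (4), $E_\lambda\subset\Phi(Y_{C/\lambda})$.

By compactness and Lemma 2.1(b), $\|A^Tp\|$ has a positive lower bound on $Y_\varepsilon$, uniformly for small $\varepsilon$. For fixed $m$, formula (6) then confines $\alpha$ to a slab of width $O(\varepsilon)$. Hence $\mathcal H^{2n}(Y_\varepsilon)=O(\varepsilon)$.

Let $\xi=(\xi_z,\xi_t)$ be tangent to $X$ at a point where $\nabla g$ is differentiable. Since $\|\nabla_\beta g\|=1$ and $Dg\,\xi=0$,
$$\langle\nabla_zg,D\Phi\,\xi\rangle=\langle\nabla_zg,\xi_z\rangle=-\xi_t\,\partial_tg.$$
As $\|\nabla_zg\|\ge1$ and $D\Phi$ is bounded on $X_{r,R}$, the Jacobian of $\Phi|_X$ is $O(\varepsilon)$ almost everywhere on $Y_\varepsilon$. By the area formula, $\Phi(Y_\varepsilon)$ has measure $O(\varepsilon^2)$. $\square$

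**Proof of Theorem 1.2(c).** The set $\Sigma_r:=\Delta\cup(\mathcal S\cap\{T\le r\})$ is closed, and by part (b) it has locally finite $\mathcal H^{2n-1}$-measure. Outside $\Sigma_r$, the bounded function $T_r$ is locally Lipschitz. By Lemma 4.3, its gradient is in weak $L^2$, hence integrable, on bounded subsets of $\mathbb{R}^{2n}$. So $T_r\in SBV_{loc}$ by [1, Proposition 4.4].

By lower semicontinuity, $T_r$ is continuous at every point where $T\ge r$. Its approximate jump set is therefore contained in $\Delta\cup(\mathcal S\cap\{T<r\})$, and $\Delta$ is $\mathcal H^{2n-1}$-null.

Conversely, suppose that $T$ jumps at $z$ and $T(z)<r$. The convex set $\{g(\cdot,T(z))\le0\}$ contains $z$ and has interior points, so it has positive density at $z$. On this set $T_r\le T(z)$. On a ball touching $z$, however, $T_r\ge\min\{T(z)+\varepsilon,r\}>T(z)$. Thus $T_r$ has no approximate limit at $z$. Part (a) and [1, Theorem 3.78] complete the proof. $\square$

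**Remark 4.4.** Weak $L^2$ cannot be replaced by $L^2$. Let $A=-I$ and let $U$ be the unit disc of $\mathbb{R}^2$. On $\mathcal R$ near $((2,1),(1,1))$, the number $e^{-T}$ is the larger root $s$ of $\|\beta-s\alpha\|^2=(1-s)^2$. The discriminant vanishes at this pair with nonzero gradient, so $T$ has a square root singularity along a hypersurface.

## 5. Systems without jumps

Assume (H) and $0\in\operatorname{ri}U$. By Lemma 2.1(a), the Kalman condition holds. Split $\mathbb{R}^n=E^s\oplus E^c\oplus E^u$ according to whether the eigenvalues of $A$ have negative, zero or positive real part, and let $P^s$ be the associated projection onto $E^s$.

We use the classical fact [19, Section 3.6] that the set reachable from $0$ is $D^s+E^c+E^u$, where $D^s$ is a bounded, convex, relatively open neighborhood of $0$ in $E^s$. Applying it also to $-F$, we get
$$D=D^s+E^c+D^u,$$
with $D^u\subset E^u$ of the same kind.

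**Proof of Theorem 1.3.** Clearly (ii) implies (i). Also (iv) implies (i), because $D\times D$ is an open subset of $\mathcal R$.

*(i) implies (iii).* We first show that

$$-AD\subset U.\tag{9}$$

Suppose that $\alpha\in D$ and $0\notin F(\alpha)$. By separation there are a unit vector $q$ and $c,t_0>0$ such that every trajectory from $\alpha$ satisfies $\langle q,x(t)-\alpha\rangle\ge ct$ on $[0,t_0]$. Take a sphere in $D$ with center $\alpha$ and radius $\delta<ct_0$. At each point $\beta$ of this sphere, either $T(\alpha,\beta)\le\delta/c$ or $T(\alpha,\beta)>t_0$. The first alternative occurs where a trajectory first meets the sphere, and the second occurs at $\alpha-\delta q$. As the sphere is connected, this contradicts (i). So (9) holds.

Since $U$ is bounded, (9) gives $A=0$ on $E^c$. We now work in $E^s$, if it is nontrivial, with $A$ restricted to this space. The convex body $G:=\operatorname{cl}D^s$ is invariant for $\dot x\in Ax+P^sU$, and $-AG\subset P^sU$ by (9). Let $x\in\operatorname{bdry}G$ be a point with a unique unit outer normal $q$. Invariance gives

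$$\langle q,Ax+u\rangle\le0\quad\text{for all }u\in P^sU.\tag{10}$$

Taking $u=-Ay$ with $y\in G$, we see that $-A^Tq$ is an outer normal at $x$. Hence $-A^Tq=\mu q$ for some $\mu>0$.

The body $G$ is the intersection of the half-spaces $\{y:\langle q,y-x\rangle\le0\}$ obtained from such points $x$ [18, Theorem 18.8]. This has three consequences.

- Since $G$ is bounded, the eigenvectors $q$ span $E^s$. So $A$ is diagonalizable over $\mathbb{R}$ on $E^s$.
- Each half-space constrains only one component $P_\lambda y$. So $G=\sum_{\lambda<0}P_\lambda G$.
- By (10), $\langle q,-A^{-1}u\rangle=\langle q,u\rangle/\mu\le\langle q,x\rangle$ for $u\in P^sU$. So $P^sU=-AG$.

Therefore $\sum_{\lambda<0}P_\lambda U=-A\operatorname{cl}D^s$. The same argument for $-F$ shows that $A$ is diagonalizable over $\mathbb{R}$ on $E^u$ and that $\sum_{\lambda>0}P_\lambda U=-A\operatorname{cl}D^u$. Adding these identities and using (9), we obtain (iii).

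*(iii) implies (ii).* For $\lambda\neq0$ put $G_\lambda:=-\lambda^{-1}P_\lambda U$. If $\lambda<0$, then $P_\lambda K_t=(1-e^{\lambda t})G_\lambda\subset G_\lambda$, so $P_\lambda D\subset G_\lambda$. Reversing time gives the same inclusion for $\lambda>0$. Hence (iii) implies (9). By Remark 2.2, $H(\alpha,p)>0$ for all $\alpha\in D$ and $p\ne0$; in particular $U$ has interior points. No pair in $(D\times D)\setminus\Delta$ is abnormal, and Lemma 3.2 gives (ii).

*(iii) implies (iv) when $A$ is invertible.* Now $U=\sum_\lambda P_\lambda U$, so (1) is the product of the systems $\dot x_\lambda\in\lambda x_\lambda+P_\lambda U$ on the eigenspaces. In such a factor, $\beta_\lambda$ is attainable from $\alpha_\lambda$ at time $t$ if and only if

$$\beta_\lambda-\alpha_\lambda\in sV,\qquad\text{where }V:=\lambda\alpha_\lambda+P_\lambda U,\quad s:=\frac{e^{\lambda t}-1}{\lambda}.\tag{11}$$

By convexity these times form an interval. Hence, on $\mathcal R$, the function $T$ is the maximum of the minimal time functions $T^\lambda$ of the factors.

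Let $z\in\operatorname{int}\mathcal R$. Within the eigenspace, $V$ has interior points and $\beta_\lambda-\alpha_\lambda$ is interior to the cone generated by $V$. It therefore belongs to $s_1\operatorname{int}V$ for some $s_1>0$. Let $s_0<s_1$ be the least nonnegative $s$ satisfying the inclusion in (11). By convexity, $\beta_\lambda-\alpha_\lambda\in s\operatorname{int}V$ for every $s\in(s_0,s_1]$, and each of these inclusions persists under small perturbations of $z$. So each $T^\lambda$ is upper semicontinuous at $(\alpha_\lambda,\beta_\lambda)$. Being also lower semicontinuous, $T$ is continuous at $z$. $\square$

**Remark 5.1.** For $\lambda<0$ and distinct $\alpha_\lambda,\beta_\lambda\in\operatorname{int}G_\lambda$, formula (11) gives
$$|\lambda|\,T^\lambda(\alpha_\lambda,\beta_\lambda)=\log\frac{\|\alpha_\lambda-y\|}{\|\beta_\lambda-y\|},$$
where $y$ is the point at which the ray from $\alpha_\lambda$ through $\beta_\lambda$ leaves $G_\lambda$. This is the Funk metric of $G_\lambda$, see [17]. For $\lambda>0$ the two arguments are interchanged.

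## 6. The unilateral function

Replacing $F$ by $-F$ interchanges the arguments of $T$, and it preserves (H) by Lemma 2.1(c). We use this in parts (b) and (c) to fix the initial point instead of the target.

**Proof of Theorem 1.4(a).** It suffices to treat integer $r$. By Theorem 1.2(b) and the coarea formula, for almost every $\beta$ the closed set $\{\alpha:(\alpha,\beta)\in\Sigma_r\}$ has locally finite $\mathcal H^{n-1}$-measure. Outside this set, $T_r(\cdot,\beta)$ is locally Lipschitz. By Fubini's theorem, its gradient is integrable on bounded sets for almost every $\beta$. Now apply [1, Proposition 4.4]. $\square$

**Proof of Theorem 1.4(b).** Move the origin to $\beta$. Then $0\in U$, and the hypothesis says that $0\in\operatorname{int}K_t$ for all $t>0$. This property is preserved by time reversal, so we may consider $\tau:=T(0,\cdot)$.

By (2), $K_t\subset\operatorname{int}K_{t+h}$ for $h>0$. Hence $\tau$ is continuous on its open domain, with $\{\tau\le t\}=K_t$ and $\{\tau=t\}=\operatorname{bdry}K_t$. By the coarea formula, $\tau$ is locally BV and

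$$|D\tau|(E)=\int_0^\infty\mathcal H^{n-1}(E\cap\operatorname{bdry}K_t)\,dt\tag{12}$$

for Borel sets $E$. With $M$, $\theta$ and $p$ as in Section 4, let
$$Z:=\{m\in M:\ t>0,\ \sigma(p(m))=0\}.$$
The function $\tau$ is locally Lipschitz outside the relatively closed set $E:=\{0\}\cup\{y:(0,y)\in\mathcal S\}$. By Proposition 3.1, for $t>0$ the set $E\cap\operatorname{bdry}K_t$ is the image of the $t$-slice of $Z$ under the $1$-Lipschitz map $\operatorname{proj}_{K_t}$. If $\mathcal H^n(Z)=0$, then (12) gives $|D\tau|(E)=0$, and so $\tau\in W^{1,1}_{loc}$.

Suppose then that $\mathcal H^n(Z)>0$. Let $V$ be a subspace of least dimension such that $Z_V:=\{m\in Z:p(m)\in V\}$ has positive measure. Then $V\neq\{0\}$, and by minimality $V$ is spanned by the convex cone $V\cap\{\sigma\le0\}$.

The component of $p$ orthogonal to $V$ is locally Lipschitz on $M$ and vanishes on $Z_V$. Its derivative is therefore zero at almost every $m=(w,t)\in Z_V$. Fix such a point, put $\theta=\theta(m)$, and choose a measurable $u(s)\in U$ maximizing $\langle e^{A^Ts}\theta,\cdot\rangle$. The point $w-\theta+\int_t^{t+h}e^{As}u(s)\,ds$ maximizes $\langle\theta,\cdot\rangle$ on $K_{t+h}$. Hence
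$$m(h):=\Big(w+\int_t^{t+h}e^{As}u(s)\,ds,\ t+h\Big),\qquad 0\le h\le1,$$
is a Lipschitz curve in $M$ along which $\theta$ is constant. It follows that $e^{A^Th}p(m)=p(m(h))$ is at distance $o(h)$ from $V$, so $A^Tp(m)\in V$.

Thus $p(m)\in V\cap(A^T)^{-1}V$ for almost every $m\in Z_V$, and minimality gives $A^TV\subset V$. Take $q\ne0$ in the interior of $V\cap\{\sigma\le0\}$ relative to $V$. Then $\sigma(e^{A^Ts}q)\le0$ for small $s$. This contradicts $0\in\operatorname{int}K_t$ for small $t$. $\square$

**Proof of Theorem 1.4(c).** Identify $\mathbb{R}^3$ with the polynomials in $s$ of degree at most $2$, and let $A=d/ds$, so that $(e^{At}x)(s)=x(s+t)$. Let $\mathcal C\subset(1,2)$ be a Cantor set of positive measure. Choose a smooth function $f\ge0$ on $\mathbb{R}$ whose zero set is $\mathcal C$, with $f,|f'|,|f''|\le1$. Put
$$U:=\{u:\ -21\le u(s)\le f(s)\text{ for all }s\in[0,3]\}.$$
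This set is compact and convex, and it contains $0$. For the polynomial $x_0(s)=s$ we have $-Ax_0=-1\in\operatorname{int}U$, so (H) holds. Let $\tau:=T(0,\cdot)$.

For $c\in[0,3]$ and $\kappa\in[1,2]$, the polynomial
$$u_{c,\kappa}(s):=f(c)+f'(c)(s-c)-\kappa(s-c)^2$$
belongs to $U$. Put $G_t(s):=\int_s^{s+t}f$. On $\Omega:=(0,2)\times(0,1)\times(1,2)$ define
$$\Psi(t,a,\kappa):=\int_0^te^{Ab}u_{a+b,\kappa}\,db=G_t(a)+G_t'(a)(s-a)-\kappa t(s-a)^2.$$
This polynomial belongs to $K_t$. Every $x\in K_{t'}$ with $t'<t$ satisfies $x(a)\le G_{t'}(a)<G_t(a)$. Hence
$$\tau(\Psi(t,a,\kappa))=t.$$

The polynomial $x=\Psi(t,a,\kappa)$ thus determines $t$, and its leading coefficient then determines $\kappa$. Since $|G_t''|\le t$, the function $G_t-x$ is strictly convex with minimum at $a$, so $x$ determines $a$ as well. By invariance of domain, $\Psi$ is a homeomorphism onto an open set $O$. In particular, $\tau$ is bounded and continuous on $O$.

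In the basis $1,\ s-a,\ (s-a)^2$ we have
$$\partial_t\Psi=\big(f(a+t),f'(a+t),-\kappa\big),\qquad\partial_a\Psi=\big(0,G_t''(a)+2\kappa t,0\big),\qquad\partial_\kappa\Psi=(0,0,-t).$$
The last two vectors are independent. So each level set $O\cap\{\tau=t\}$ is a smooth surface separating $O\cap\{\tau<t\}$ from $O\cap\{\tau>t\}$.

The Jacobian of $\Psi$ vanishes on $Z:=\{(t,a,\kappa)\in\Omega:a+t\in\mathcal C\}$, so $\Psi(Z)$ is Lebesgue null. On the other hand, $Z$ has positive measure, and therefore
$$\int_0^2\mathcal H^2\big(\Psi(Z)\cap\{\tau=t\}\big)\,dt>0.$$
If $\tau$ were locally SBV on $O$, this integral would equal $|D\tau|(\Psi(Z))$ by the coarea formula. But a continuous SBV function has an absolutely continuous derivative, which is a contradiction. $\square$
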